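# Perfectly distinguishable states characterise optimal long-run state betting in minimal tensor products

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a state betting game, a gambler measures a physical signal and then bets on several lotteries. Risk aversion normally lowers the value of the signal, because it may be misread. We ask whether this loss survives when the signal consists of many systems. We answer for finite-dimensional general probabilistic theories composed by the minimal tensor product, with all measurements allowed.

Our main tool concerns products of *round* states, a class containing all pure quantum states and all vertices of polytopes. If slightly noisy versions of such products can be discriminated with a small enough inverse-polynomial error, then the products themselves can be discriminated perfectly. Consequently, for any set of round signal states, a gambler whose risk-aversion parameters are all at least one has an optimal long-run gain equal to the zero-error capacity. For every other admissible risk-aversion vector we give a counterexample.

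For unrestricted signals, let $\lambda$ be the information storability of one system. We show that $n$ systems have at least $\lambda^n n^{-O(\log n)}$ perfectly distinguishable states, and that each measurement on them can be simulated exactly with $O(n^2\lambda^n)$ classical messages and shared randomness. The optimal gain of every admissible gambler is then $n\log\lambda-O(\log^2 n)$.

## I. Introduction

Expected utility theory prices an uncertain reward by its certainty equivalent, and it prices information by the increase in that certainty equivalent. Kelly found that, for a logarithmic gambler at a horse race, this increase is measured by mutual information [1]. Bleuler, Lapidoth and Pfister treated other degrees of risk aversion through a conditional Rényi divergence [2]. Ducuara and Skrzypczyk let the information arrive in a quantum state [3].

Ducuara, Haapasalo and Takakura recently extended these games to several lotteries and to general probabilistic theories (GPTs) [4]. They express the gain from a measurement as the difference between a conditional and an unconditional multivariate Rényi divergence. Their gamblers fall into two families, according to whether the risk-aversion parameters are all at least one or all below one.

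This framework raises a question. A gambler could avoid all risk of misreading the signal by asking for perfectly distinguishable states. *How much of the gain does this insurance cost when many systems are available?* For a noisy classical channel, or for non-orthogonal quantum signals, it can cost everything.

Earlier work on GPTs gives some clues. Matsumoto and Kimura introduced the information storability $\lambda$, identified it with one plus the Minkowski asymmetry of the state space, and showed that it bounds the number of perfectly distinguishable states [5]. They left open geometric lower bounds and the behaviour of composites. Their bound is strict for regular odd polygons other than the triangle [5, 6], and Massar and Patra studied the capacity of these systems under separate measurements [7].

Composition is known to help in particular cases. Capacities can be superadditive in hypersphere theories [8], and Fiorentino and Sengupta exhibit five perfectly distinguishable states of two pentagons [9]. Closest to our main tool, Arai, Yoshida and Hayashi showed that two non-orthogonal pure product states can be perfectly distinguishable in the minimal tensor product of quantum systems [10].

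In this work we show that the last phenomenon extends to exponentially large codes of round states in every finite-dimensional theory. This lets us determine for which gamblers the insurance is asymptotically free.

### A. Organisation and summary of results

Section II defines betting capacities and shows that, when $\lambda$ is irrational, risk aversion has a positive cost per system under separate measurements. Section III converts approximate discrimination of round product states into perfect discrimination (Result 1). Section IV shows that the insurance is free for all sets of round signals precisely for the first family of gamblers (Result 2). Section V treats unrestricted signals and bounds $n$ systems between two classical systems of nearly equal size (Results 3 and 4). Section VI lists what remains open. The longer proofs are in the appendices.

## II. State betting with many systems

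### A. Some remarks on notation

Logarithms are natural, and all races and measurements have finitely many outcomes. A state space is a compact convex set $\Omega\subset\mathbb R^\nu$, $\nu\ge1$, with non-empty interior. We choose coordinates in which $0\in\Omega$ and the diameter of $\Omega$ is at most one.

As in [4], we adopt the no-restriction hypothesis. The states of the *minimal tensor product* $\Omega^{\otimes n}$ are the mixtures of product states $\phi=(\phi_1,\dots,\phi_n)\in\Omega^n$. A measurement on it is therefore any family $\{m_a\}$ of non-negative functions on $\Omega^n$ that sum to one and are *multi-affine*, meaning affine in each argument.

Product states $\{\omega_c\}$ are *perfectly distinguishable* if some measurement satisfies $m_c(\omega_b)=\delta_{bc}$. For non-empty $S\subseteq\Omega$, let $N_n(S)$ be the largest size of such a family in $S^n$. Mixing does not help, so $N_n(\Omega)$ is the operational dimension of $\Omega^{\otimes n}$.

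The information storability is
$$\lambda=\sup_{\{m_a\}}\sum_a\max_{\phi\in\Omega}m_a(\phi),$$
where the supremum runs over single-system measurements. By [5, Eq. (24)], there is a state $\sigma$ with $f(\phi)\le\lambda f(\sigma)$ for all $\phi\in\Omega$ and all non-negative affine $f$. Applying this to one argument at a time gives
$$m(\phi)\le\lambda^n\,m(\sigma,\dots,\sigma)\tag{1}$$
for every non-negative multi-affine $m$.

We write $\mathcal N_\gamma(\phi)=(1-\gamma)\phi+\gamma\sigma$, and let this noise act on each factor of a product state. We fix $L_0\ge\max\{4,\nu,\lambda\}$ such that $\Omega$ contains a ball of radius $1/L_0$.

### B. Betting capacities

A race has a full-support probability mass function (PMF) $p^{(0)}$, and $d$ bookmakers offer positive odds $o^{(k)}$. When horse $x$ is going to win, the gambler receives a state $\omega_x$. A measurement returns $a$ with probability $W(a|x)=m_a(\omega_x)$, and the gambler places bets $b^{(k)}(\cdot|a)$, which are PMFs. The isoelastic certainty equivalent is [4]
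$$w^{\rm ICE}_{\underline R}=\Big(\mathbb E\prod_{k=1}^d\big[b^{(k)}(X|A)\,o^{(k)}(X)\big]^{1-R_k}\Big)^{1/\sum_k(1-R_k)} .$$
The case $\underline R=(1,\dots,1)$ is understood as the limit with all $R_k$ equal.

We call the risk-aversion vector $\underline R$ *admissible* if it belongs to one of the two families of [4]:

- **(i)** $R_k\ge1$ for all $k$;
- **(ii)** $0<R_k<1$ for all $k$, and $\sum_kR_k>d-1$.

The associated orders are $\alpha_0=(1+\sum_k(R_k-1))^{-1}$ and $\alpha_k=(R_k-1)\alpha_0$. Thus $0<\alpha_0\le1$ in family (i), and $\alpha_0>1$ in family (ii).

The *gain* $\mathcal D_{\underline R}$ is the logarithm of the ratio between the largest certainty equivalents with and without the measurement. This is the resource measure of [4, Result 4]. It can be expressed through Sibson's information
$$I_\alpha(r,W)=\frac{\alpha}{\alpha-1}\log\sum_a\Big(\sum_xr(x)W(a|x)^\alpha\Big)^{1/\alpha},$$
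where $I_1$ is mutual information.

**Proposition 1** (*The gain as a Sibson information*). Let $\underline R$ be admissible. Let $p^{(k)}\propto1/o^{(k)}$ and $r\propto\prod_{k=0}^d(p^{(k)})^{\alpha_k}$ be PMFs. Then $\mathcal D_{\underline R}=I_{\alpha_0}(r,W)$. If the odds are fair, so that $o^{(k)}=1/p^{(k)}$, and $\alpha_0\ne1$, then
$$\max_{\rm bets}\log w^{\rm ICE}_{\underline R}=D_{\underline\alpha}(\vec P)+I_{\alpha_0}(r,W),\qquad D_{\underline\alpha}(\vec P)=\frac{1}{\alpha_0-1}\log\sum_x\prod_{k=0}^dp^{(k)}(x)^{\alpha_k}.$$

This reformulates results of [2–4], and Appendix A gives a short proof. Our normalisation of the multivariate divergence agrees with that of [4] when $\alpha_0$ is the largest order.

We use two standard identities for finite channels [11, 12]:
$$I_\alpha(r,W)=\min_QD_\alpha(rW\|r\times Q),\qquad \max_rI_\alpha(r,W)=\min_Q\max_xD_\alpha(W(\cdot|x)\|Q).\tag{2}$$
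Here $rW$ is the joint PMF and $D_\alpha$ is the Rényi divergence. The first identity shows that $I_\alpha$ is non-decreasing in $\alpha$.

**Definition 1** (*Betting capacity*). Let $C_n(\underline R,S)$ be the supremum of $\mathcal D_{\underline R}$ over all races, odds, signals $\omega_x\in S^n$ and measurements on $\Omega^{\otimes n}$. The long-run betting capacity and the zero-error capacity are
$$C_\infty(\underline R,S)=\lim_n\tfrac1nC_n(\underline R,S),\qquad Z(S)=\lim_n\tfrac1n\log N_n(S).$$

Choosing all $p^{(k)}$ equal produces any full-support $r$, so $C_n$ is the supremum of $I_{\alpha_0}$. Both $C_n$ and $\log N_n$ are superadditive, so the limits exist and are suprema over $n$. Equations (1) and (2) give
$$\log N_n(S)\le C_n(\underline R,S)\le n\log\lambda.\tag{3}$$
The upper bound is what a risk-neutral gambler can gain in one lottery with unrestricted signals. Risk-averse gamblers may fall short of it.

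**Proposition 2** (*The cost of risk aversion under separate measurements*). Let $\underline R$ be admissible. If $\lambda$ is irrational, then $C_1(\underline R,\Omega)<\log\lambda$. For any $\Omega$, measuring the $n$ systems one at a time, each once and possibly adaptively, yields a gain of at most $nC_1(\underline R,\Omega)$.

The proof is in Appendix A. The first statement covers every regular $q$-gon with odd $q\ge5$, for which $\lambda=1+\sec(\pi/q)$ is irrational.

## III. From approximate to perfect discrimination

**Definition 2** (*Round states*). A state $\omega\in\Omega$ is *$L$-round* if there is a vector $v$ with $\|v\|\le L$ such that
$$\|\phi-\omega\|^2\le\langle v,\phi-\omega\rangle\qquad\text{for all }\phi\in\Omega.\tag{4}$$
It is *round* if it is $L$-round for some $L$.

Geometrically, $\omega$ lies on the boundary of a ball containing $\Omega$. Roundness does not depend on the choice of coordinates. Vertices of polytopes are round, because (4) need only be checked at the other vertices. Pure quantum states are round, because $\|\rho-|\psi\rangle\langle\psi|\|_2^2\le2(1-\langle\psi|\rho|\psi\rangle)$.

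**Result 1** (*Robust discrimination implies perfect discrimination*). Let $L\ge\max\{n,L_0\}$, and let $\{\omega_c\}\subset\Omega^n$ be a finite family of product states whose factors are all $L$-round. Suppose that a measurement $\{m_c\}$ on $\Omega^{\otimes n}$ satisfies
$$m_c\big(\mathcal N_{1/L}(\omega_c)\big)\ge1-L^{-75}\qquad\text{for every }c.$$
Then the states $\omega_c$ are perfectly distinguishable in $\Omega^{\otimes n}$.

The proof is in Appendix B.1. No state is discarded, and the threshold does not depend on the number of states. We have not optimised the exponent.

The proof transfers a small, state-dependent amount of probability between each pair of outcomes. The transfers cancel every error to first order at the states $\omega_c$. Roundness then supplies a quadratic margin that keeps the corrected effects non-negative. Interpolating values and derivatives with localised kernels is an idea familiar from the dual certificates of super-resolution [13]. Here the kernels are built from the given measurement, and the interpolation must also preserve multi-affinity and normalisation.

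Purity alone would not suffice. Appendix C gives two exposed pure states for which $N_n(S)=1$ for every $n$.

## IV. Betting with a fixed set of signal states

**Result 2** (*The gamblers who can be insured for free*). For an admissible risk-aversion vector $\underline R$, the following are equivalent.

- **(a)** $R_k\ge1$ for all $k$.
- **(b)** For every finite-dimensional state space $\Omega$ and every non-empty set $S$ of round states, $C_\infty(\underline R,S)=Z(S)$.

The proof is in Appendix B.2. The result separates the two families of [4] operationally. With round signals, all gamblers in family (i) have the same optimal long-run gain, and one sequence of error-free codes attains it for all of them. Each gambler in family (ii) does strictly better, for some set of round signals, by accepting errors.

Taking $\underline R=(1,\dots,1)$ shows that the zero-error capacity of round signals equals their ordinary capacity under collective measurements. This has a concrete consequence for quantum state spaces. Let $H$ and $H_\beta$ denote the von Neumann and Rényi entropies.

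**Corollary 1** (*Zero error at the Holevo rate*). Let $\Omega$ be a quantum state space, $S$ a finite set of pure states, and $\bar\rho$ any mixture of them. In the minimal tensor product, $Z(S)\ge H(\bar\rho)$.

Indeed, collective quantum measurements achieve mutual information arbitrarily close to $H(\bar\rho)$ per system [14], and they are valid measurements on $\Omega^{\otimes n}$. Result 2 then applies.

The corrected measurements are generally not quantum. Consider two distinct non-orthogonal pure states with uniform mixture $\bar\rho$. No quantum measurement perfectly distinguishes any two codewords. Moreover, for $\alpha_0<1$, quantum measurements gain at most $H_{1/\alpha_0}(\bar\rho)<H(\bar\rho)$ per system (Appendix C). Whether risk aversion has a lasting cost therefore depends on how systems are composed.

## V. Betting with arbitrary signal states

When the signals may be chosen freely, the capacity can be evaluated and family (ii) is covered as well. No smoothness or symmetry of $\Omega$ is needed.

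**Result 3** (*Information storability is attained without error*). For every finite-dimensional state space $\Omega$ there is a constant $K$ such that, for all $n\ge2$,
$$\lambda^ne^{-K\log^2n}\le N_n(\Omega)\le\lambda^n.$$
Hence $n\log\lambda-K\log^2n\le C_n(\underline R,\Omega)\le n\log\lambda$ for every number of lotteries and every admissible $\underline R$.

The proof is in Appendix B.3. The same gain is available in any prescribed game that has enough uncertainty.

**Corollary 2** (*A fixed race with fair odds*). Fix a race, fair odds and an admissible $\underline R$ with $\alpha_0\ne1$. Suppose that $n\ge2$ and that the PMF $r$ of Proposition 1 satisfies $\max_xr(x)\le\lambda^{-n}$. Then, maximising over signals, measurements on $\Omega^{\otimes n}$ and bets,
$$0\le D_{\underline\alpha}(\vec P)+n\log\lambda-\sup\log w^{\rm ICE}_{\underline R}\le K\log^2n+\log2 .$$

To see this, put $N=N_n(\Omega)$ and place the horses one by one into the lightest of $N$ groups. Each group ends with $r$-mass at most $2/N$. Signal the group without error. The gain is then the Rényi entropy of order $1/\alpha_0$ of the group masses, which is at least $\log(N/2)$. The other inequality follows from (3).

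**Corollary 3** (*Multiplicativity of the operational dimension*). In the minimal tensor product, $N_n(\Omega)=N_1(\Omega)^n$ holds for all $n$ if and only if $N_1(\Omega)=\lambda$.

This follows from Result 3 and $N_n\ge N_1^n$. Thus the "super information storability" of [6] is exactly the obstruction to multiplicativity. The pentagon phenomenon of [9] occurs, for sufficiently many copies, in every regular odd polygon other than the triangle.

The next result bounds what $n$ systems can offer to a decision maker with any utility function.

**Result 4** (*Exact classical simulation*). For every finite-dimensional $\Omega$ there is a constant $K'$ with the following property. Fix any measurement on $\Omega^{\otimes n}$. Using shared randomness, a sender who knows the state can make a receiver reproduce the outcome distribution exactly by sending one of at most $K'n^2\lambda^n$ messages.

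The proof is in Appendix B.4. A channel simulable with $N$ messages satisfies $\sum_a\max_xW(a|x)\le N$, so some measurements need $\lambda^n$ messages. The signalling dimension [15] and the operational dimension of $\Omega^{\otimes n}$ therefore have the same exponential growth rate.

For quantum systems, Frenkel and Weiner proved that the two dimensions are equal [16]. Cubitt, Leung, Matthews and Winter found the exact simulation rate for independent uses of a classical channel [17]. Result 4 allows arbitrary collective measurements.

## VI. Summary and outlook

In the minimal tensor product, sufficiently robust discrimination of round product states can be made perfect. For round signals, the long-run betting capacity consequently equals the zero-error capacity throughout family (i), while this can fail for each member of family (ii). For unrestricted signals, both capacities equal $\log\lambda$ for all admissible gamblers.

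We have not evaluated $Z(S)$ for general restricted sets, even for two pure qubit states. We also do not know whether the $\log^2n$ term in Result 3 is necessary. Finally, our correction uses effects that need not be separable, so the corresponding questions for the maximal tensor product remain open.

## Appendix A: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Write $\alpha=\alpha_0$ and $s=\sum_k(1-R_k)=1-1/\alpha$, and suppose that $s\neq0$. The numbers $\gamma_k=(1-R_k)/s$ form a PMF. With $\bar b=\prod_k(b^{(k)})^{\gamma_k}$ and $\bar o=\prod_k(o^{(k)})^{\gamma_k}$, we have $w^{\rm ICE}_{\underline R}=(\mathbb E[(\bar b\bar o)^s])^{1/s}$.

This expression increases with $\bar b$, and $\bar b\le\sum_k\gamma_kb^{(k)}$. It is therefore optimal to place the same bet in every lottery. Optimising that bet for each $a$, by Hölder's inequality for $s>0$ and its reverse for $s<0$, gives
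$$\max_{\rm bets}w^{\rm ICE}_{\underline R}=\Big[\sum_a\Big(\sum_xp^{(0)}(x)^\alpha\,\bar o(x)^{s\alpha}\,W(a|x)^\alpha\Big)^{1/\alpha}\Big]^{1/s}.$$
Since $\bar o^{\,s\alpha}=\prod_k(o^{(k)})^{-\alpha_k}$, both claims follow. For $s=0$, the optimal bets are the posterior PMFs and the gain is the mutual information. ∎

*Proof of Proposition 2.* For the first claim, monotonicity lets us assume $\alpha=\alpha_0>1$. We begin by showing that the supremum of $I_\alpha$ is attained.

Replace the effects by $t_am_a$, where $t_a\ge0$ and $\sum_at_am_a=1$. The sum defining $I_\alpha$ is linear in $t$, so $\nu+1$ non-zero effects suffice. That sum then depends on $r$ through $\nu+1$ averages, so $\nu+2$ signals suffice by Carathéodory's theorem. Compactness gives a maximiser, from which we discard zero effects and signals of weight zero.

Put $Q(a)=m_a(\sigma)>0$ and $h_{ax}=W(a|x)/(\lambda Q(a))\in[0,1]$. Then $\sum_aQ(a)h_{ax}=1/\lambda$, and Jensen's inequality gives
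$$e^{(1-1/\alpha)I_\alpha}=\lambda\sum_aQ(a)\Big(\sum_xr(x)h_{ax}^\alpha\Big)^{1/\alpha}\le\lambda\Big(\sum_{a,x}Q(a)r(x)h_{ax}\Big)^{1/\alpha}=\lambda^{1-1/\alpha}.$$
Equality forces $h_{ax}\in\{0,1\}$ and $\lambda\sum_xr(x)h_{ax}=1$ for all $a$. In that case the linear equations $\sum_at_ah_{ax}=1$ have integer coefficients and the real solution $t=\lambda Q$. They therefore have a rational solution $t'$, and
$$\sum_at'_a=\lambda\sum_xr(x)\sum_at'_ah_{ax}=\lambda.$$
So equality is possible only for rational $\lambda$.

For the second claim, fix a single-system measurement. By (2) and compactness of the simplex, there is a PMF $Q$ with $D_\alpha((m_a(\phi))_a\|Q)\le C_1(\underline R,\Omega)$ for all $\phi$. Multiply these reference PMFs along the branches of the adaptive strategy. Summing out the outcomes from last to first bounds the divergence for any product signal by $nC_1(\underline R,\Omega)$. Equation (2) finishes the proof. ∎

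## Appendix B: Proofs of main results

### 1. Proof of Result 1

Put $F_c=m_c\circ\mathcal N_{1/L}$ and $\Gamma=L^8$. Then $\sum_cF_c=1$ and $F_c(\omega_c)\ge1-\varepsilon$, where $\varepsilon=L^{-75}\le1/(16\Gamma^9)$.

For a non-negative affine $f$, we have $f(\sigma)/L\le f(\mathcal N_{1/L}\phi)\le\lambda f(\sigma)$. Changing one argument therefore changes $F_c$ by a factor of at most $\lambda L\le L^2$. In particular, $F_c>0$ on $\Omega^n$.

**Step 1: derivative bounds.** The *jet* of a function $G$ at $\phi$ is
$$J_\phi G=(G,\nabla_1G,\dots,\nabla_nG)(\phi).$$
We give jets the norm $\|(t,v_1,\dots,v_n)\|=\max\{|t|,\|v_1\|,\dots,\|v_n\|\}$. On $\Omega^n$ we use the Euclidean norm, and on Hessians the operator norm.

Suppose that $G$ is multi-affine and $|G|\le\theta F_b$ on $\Omega^n$. Fix $\phi$ and vary only its $i$th argument. The resulting affine function is bounded in modulus by $\theta L^2F_b(\phi)$ on a ball of radius $1/L$. Hence $\|\nabla_iG(\phi)\|\le\theta L^3F_b(\phi)$.

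Partial derivatives are again multi-affine, so all second partial derivatives are bounded by $\theta L^6F_b$. There are $n\nu\le L^2$ coordinates. Thus
$$|G|\le\theta F_b\ \text{ on }\Omega^n\quad\Longrightarrow\quad\|J_\phi G\|,\ \|\nabla^2G(\phi)\|\le\Gamma\theta F_b(\phi).\tag{B1}$$

The same gradient bound gives $\|\nabla\log F_c\|\le\sqrt n\,L^3\le\Gamma$. On the convex set $U_b=\{\phi\in\Omega^n:\|\phi-\omega_b\|\le1/(2\Gamma)\}$, it follows that
$$\tfrac12F_c(\omega_b)\le F_c(\phi)\le2F_c(\omega_b)\qquad\text{for all }c.\tag{B2}$$

**Step 2: kernels with prescribed jets.** Let $F_b^{(i)}(\phi)$ be $F_b(\phi)$ with its $i$th argument replaced by $\omega_{b,i}$. For a jet $j=(t,v_1,\dots,v_n)$, define
$$(E_bj)(\phi)=\frac{1}{F_b(\omega_b)}\Big[tF_b(\phi)+\sum_i\big\langle v_i-t\nabla_i\log F_b(\omega_b),\,\phi_i-\omega_{b,i}\big\rangle F_b^{(i)}(\phi)\Big].$$
This is linear in $j$. It is multi-affine in $\phi$ because $F_b^{(i)}$ does not depend on $\phi_i$. Differentiation gives the first relation below. The second follows from $F_b^{(i)}\le L^2F_b$, $F_b(\omega_b)\ge1/2$ and $2[1+n(1+L^3)L^2]\le\Gamma$:
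$$J_{\omega_b}E_bj=j,\qquad|E_bj|\le\Gamma\|j\|F_b.\tag{B3}$$

Let $v_{b,i}$ witness the $L$-roundness of $\omega_{b,i}$, and put $z_b=(0,L^2v_{b,1},\dots,L^2v_{b,n})$. Using (4), $F_b^{(i)}\ge L^{-2}F_b$ and $F_b(\omega_b)\le1$, we obtain
$$\|z_b\|\le\Gamma,\qquad(E_bz_b)(\phi)\ge\|\phi-\omega_b\|^2F_b(\phi),\qquad(E_bz_b)(\omega_b)=0.\tag{B4}$$

**Step 3: the transfers.** Define a matrix by $A_{bc}=F_c(\omega_b)$ for $b\ne c$ and $A_{bb}=0$. Its row sums are at most $\varepsilon$. The non-negative matrix $\xi=\sum_{l\ge1}(4\Gamma^7A)^l$ therefore satisfies
$$\xi=4\Gamma^7(A+A\xi),\qquad\sum_c\xi_{bc}\le8\Gamma^7\varepsilon\le\frac1{2\Gamma^2}.\tag{B5}$$

Let $\mathcal Y$ be the compact convex set of families of jets $(y_{bc})_{b\ne c}$ with $\|y_{bc}\|\le\Gamma^{-4}\xi_{bc}$. For $y\in\mathcal Y$, put
$$B_{bc}=E_b(\xi_{bc}z_b+y_{bc}),\qquad F'_c=F_c-\sum_{a\ne c}B_{ca},\qquad T_c=F'_c+\sum_{b\ne c}B_{bc}.$$
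Thus $B_{bc}$ is transferred from outcome $b$ to outcome $c$, and $\sum_cT_c=1$. By (B3) and (B4), $|B_{bc}|\le2\Gamma^2\xi_{bc}F_b$. Together with (B5), this gives $0\le F'_c\le2F_c$.

For $b\ne c$, let
$$V_{bc}=T_c-B_{bc}=F'_c+\sum_{a\notin\{b,c\}}B_{ac}.$$
Apply (B1) to each term, and then (B2) and (B5). For $\phi\in U_b$ this yields
$$\|J_\phi V_{bc}\|,\ \|\nabla^2V_{bc}(\phi)\|\le4\Gamma A_{bc}+4\Gamma^3\sum_aA_{ba}\xi_{ac}\le\Gamma^{-4}\xi_{bc}.\tag{B6}$$
The continuous map $y\mapsto(-J_{\omega_b}V_{bc})_{b\ne c}$ therefore sends $\mathcal Y$ into itself. We take $y$ to be a fixed point, which exists by Brouwer's theorem.

**Step 4: positivity.** Fix $c$ and $\phi\in\Omega^n$.

Suppose first that $\phi\notin U_b$ for every $b\ne c$. Then (B3) and (B4) give
$$B_{bc}(\phi)\ge\xi_{bc}F_b(\phi)\big(\tfrac14\Gamma^{-2}-\Gamma^{-3}\big)\ge0$$
for all $b\ne c$. Since $F'_c\ge0$, we have $T_c(\phi)\ge0$.

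Suppose instead that $\phi\in U_b$ for some $b\neq c$. Write
$$T_c=\xi_{bc}E_bz_b+(E_by_{bc}+V_{bc}).$$
By the choice of $y$, the bracket has zero jet at $\omega_b$. By (B1), (B3) and (B6), its Hessian has norm at most $2\Gamma^{-2}\xi_{bc}$ on $U_b$. Also, $F_b\ge1/4$ on $U_b$ by (B2). Taylor's theorem and (B4) now give
$$T_c(\phi)\ge\xi_{bc}\|\phi-\omega_b\|^2\big(\tfrac14-\Gamma^{-2}\big)\ge0,\qquad T_c(\omega_b)=0.$$

Hence $\{T_c\}$ is a measurement with $T_c(\omega_b)=\delta_{bc}$. ∎

### 2. Proof of Result 2

**(a) implies (b).** Here $I_{\alpha_0}\le I_1$. By (3), it suffices to show that $Z(S)\ge I/l$ whenever a finite ensemble in $S^l$ and a measurement on $\Omega^{\otimes l}$ have mutual information $I>0$.

Fix $0<\delta<I/2$. By continuity, there is $\gamma\in(0,1)$ such that the mutual information exceeds $I-\delta$ when $\mathcal N_\gamma$ acts before the measurement. This defines a fixed classical channel. At any rate below capacity, a finite memoryless channel has codes whose maximal error decays exponentially in the block length [18]. So for large $t$ there are codes of length $t$ with at least $e^{t(I-2\delta)}$ words and maximal error at most $e^{-\eta t}$, where $\eta>0$ is fixed.

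Put $L=n=lt$. Only finitely many single-system states occur, so they are all $L$-round for large $t$. For large $t$ we also have $\mathcal N_\gamma=\mathcal N_{\gamma'}\circ\mathcal N_{1/L}$ with $\gamma'\in[0,1]$, and $\mathcal N_{\gamma'}$ can be absorbed into the decoding measurement. Eventually $e^{-\eta t}\le L^{-75}$, and Result 1 gives $N_{lt}(S)\ge e^{t(I-2\delta)}$. Letting $t\to\infty$ and then $\delta\to0$ proves the claim.

**(b) implies (a).** Let $\underline R$ belong to family (ii), and fix $1<\beta<\alpha_0$. The function
$$c(\alpha)=D_\alpha\big((\tfrac34,\tfrac14)\,\|\,(\tfrac12,\tfrac12)\big)$$
is strictly increasing. Choose $\delta>0$ with $c(\beta)+\beta\delta/(\beta-1)<c(\alpha_0)$.

Up to rescaling, let $\Omega$ be the pentagon with vertices $(\pm1,0)$, $\omega_\pm=(\pm\frac12,\delta)$ and $\zeta=(0,-1)$. The set $S=\{\omega_+,\omega_-\}$ consists of round states. The measurement $(u_1,u_2)\mapsto(1\pm u_1)/2$ produces a binary symmetric channel with crossover probability $1/4$. Hence $C_\infty(\underline R,S)\ge c(\alpha_0)$.

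Now put $\tilde\omega_\pm=(\omega_\pm+\delta\zeta)/(1+\delta)$. For any signals in $S^n$ and any measurement, let $\tilde W$ be the channel obtained by replacing each factor $\omega_\pm$ by $\tilde\omega_\pm$. Positivity of the effects gives $W\le(1+\delta)^n\tilde W$.

The states $\tilde\omega_\pm$ are mixtures of $(1,0)$ and $(-1,0)$. Thus $\tilde W$ is a postprocessing of $n$ uses of a binary symmetric channel with crossover probability in $[\frac14,\frac12]$. By (2) and data processing, $I_\beta(r,\tilde W)\le nc(\beta)$. Therefore
$$I_\beta(r,W)\le nc(\beta)+\frac{\beta}{\beta-1}\,n\delta .$$
Applying this to perfectly distinguishable signals gives $Z(S)<c(\alpha_0)\le C_\infty(\underline R,S)$. ∎

### 3. Proof of Result 3

The upper bound is (3). It suffices to prove the lower bound for large $n$, since $K$ can be enlarged. Implied constants depend only on $\Omega$. We use the fact that $\Omega$ has a $\rho$-net with at most $(3/\rho)^\nu$ points for $\rho\le1$.

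**Step 1: one system.** The supremum defining $\lambda$ is attained, by the reduction to $\nu+1$ effects in Appendix A. Take an optimal measurement $\{m_a\}$ with the fewest outcomes. No two of its effects are maximised at a common state, since they could otherwise be merged (compare [6, Proposition 2]).

Put $f_a=m_a/\max m_a$ and $q_a=\max m_a/\lambda$. Then $q$ is a PMF, and compactness gives $\kappa>0$ such that
$$\sum_aq_af_a=1/\lambda,\qquad q_a\le1/\lambda,\qquad f_a+f_{a'}\le2-\kappa\quad(a\ne a').$$
Let $g_a=f_a+(1-f_a)/n$, which takes values in $[1/n,1]$. For $a\neq a'$,
$$g_ag_{a'}\le e^{-(2-g_a-g_{a'})}\le e^{-\kappa/2}.$$
For a word $c=(c_1,\dots,c_n)$, put $G_c(\phi)=\prod_ig_{c_i}(\phi_i)$. If $c\sim q^{\otimes n}$, then $\mathbb E\,G_c(\phi)\le(1/\lambda+1/n)^n\le e^\lambda\lambda^{-n}$.

**Step 2: a random code.** Set
$$k=151,\qquad\tau=n^{-2k-3},\qquad t=\lceil(4/\kappa)\log(1/\tau)\rceil,\qquad M=\lfloor\tau e^{-\lambda}(n\lambda)^{-t}\lambda^n\rfloor .$$
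Then $\log M=n\log\lambda-O(\log^2n)$. Draw $M$ independent words from $q^{\otimes n}$.

For fixed $\phi$, the variable $Y(\phi)=\sum_c\min\{G_c(\phi)/\tau,1\}$ is a sum of independent $[0,1]$-valued terms, and its mean is at most one. Thus $\mathbb E\,e^{Y(\phi)}\le e^{e-1}$, and $\Pr[Y(\phi)>n^2]\le e^{2-n^2}$.

Each $\log g_a$ is $nL_0$-Lipschitz. Moving each argument to a nearest point of a $1/(n^2L_0)$-net therefore changes every $G_c$, and hence $Y$, by a factor of at most $e$. The product net has $e^{O(n\log n)}$ points. By the union bound, with probability tending to one,
$$\sum_c\min\{G_c(\phi),\tau\}\le en^2\tau\le n^{-2k}\qquad\text{for all }\phi\in\Omega^n.\tag{B7}$$

Two sampled words have Hamming distance below $t$ with probability at most $\binom nt\lambda^{t-n}\le(n\lambda)^t\lambda^{-n}$. Delete every word that has such a neighbour. The expected deleted fraction is at most $\tau$. By Markov's inequality, there is a code $\mathcal C$ with at least $M/2$ words and minimum distance at least $t$ that satisfies (B7).

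Distinct words of $\mathcal C$ satisfy $G_cG_{c'}\le e^{-\kappa t/2}\le\tau^2$. At each $\phi$, at most one $G_c(\phi)$ therefore exceeds $\tau$, and the remaining values sum to at most $n^{-2k}$.

**Step 3: a robust measurement.** Consider $n$ independent trials with success probabilities $f_{c_i}(\phi_i)$. Let $P_c(\phi)$ be the probability of at most $k$ failures. This function is multi-affine with values in $[0,1]$, and
$$P_c\le n^k\,\mathbb E\big[n^{-\#\text{failures}}\big]=n^kG_c .$$
Step 2 gives $\sum_{c\in\mathcal C}P_c\le1+n^{-k}$. The functions $P_c/(1+n^{-k})$ thus form a measurement once the non-negative remainder is added to any one of them.

**Step 4: round signals.** Put $L=n^2$ and $\theta=L/(2L_0)$. Let $\omega_a$ maximise $\theta f_a(\phi)+\|\phi\|^2$ over $\Omega$. Comparison with a maximiser of $f_a$ gives $f_a(\omega_a)\ge1-1/\theta$. Expanding the square in the maximality condition gives
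$$\|\phi-\omega_a\|^2\le\langle-\theta\nabla f_a-2\omega_a,\ \phi-\omega_a\rangle .$$
The vector on the right has norm at most $\theta L_0+2\le L$, so $\omega_a$ is $L$-round.

Let $\omega_c=(\omega_{c_1},\dots,\omega_{c_n})$. At $\mathcal N_{1/L}(\omega_c)$, each trial defining $P_c$ fails with probability at most $(2L_0+1)/n^2$. The measurement of Step 3 therefore errs with probability at most
$$n^{-k}+\big((2L_0+1)/n\big)^{k+1}\le n^{-150}=L^{-75}$$
for large $n$. Result 1 gives $N_n(\Omega)\ge M/2$. ∎

### 4. Proof of Result 4

Discard zero effects and put $\Lambda=\lambda^n$, $Q(a)=m_a(\sigma,\dots,\sigma)$ and $h_a=m_a/(\Lambda Q(a))$. By (1), each $h_a$ takes values in $[0,1]$, so it is $L_0$-Lipschitz in each argument. Moreover, $\sum_aQ(a)h_a=1/\Lambda$.

We start from rejection sampling. Draw $l$ independent pairs $(a,t)$ from the product of $Q$ and the uniform distribution on $[0,1]$. Say that $\phi\in\Omega^n$ *accepts* a pair if $t<h_a(\phi)$. Given that $\phi$ accepts some pair, the first accepted outcome has distribution $(m_a(\phi))_a$.

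Take a product of $1/(2\Lambda nL_0)$-nets. It has $e^{O(n^2)}$ points, and moving to the net changes each $h_a$ by at most $1/(2\Lambda)$. At a net point $\psi$, one pair satisfies $t<h_a(\psi)-1/(2\Lambda)$ with probability at least $1/(2\Lambda)$. By the union bound, for some $l=O(n^2\Lambda)$, the event that every $\phi$ accepts a pair has probability at least $1/2$. Let $\mathcal L_1$ be the set of sampled outcomes, conditioned on this event.

Let $\mathcal L$ be the union of $\mathcal L_1$, an independent copy of it, and $\lceil2\Lambda\rceil$ further independent samples from $Q$. Fix $\phi$ and a set $B$ of outcomes, and put $w=\sum_{a\in B}m_a(\phi)$.

If $\mathcal L_1$ misses $B$, then the first outcome accepted by $\phi$ lies outside $B$. After the conditioning, this has probability at most $2(1-w)$. Also $Q(B)\ge w/\Lambda$. Hence
$$\Pr[\mathcal L\cap B=\emptyset]\le\min\{4(1-w)^2,\ e^{-2w}\}\le1-w,$$
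where the first term is used for $w\ge3/4$ and the second for $w\le3/4$.

Thus $\Pr[\mathcal L\cap B\ne\emptyset]\ge\sum_{a\in B}m_a(\phi)$ for all $B$. By linearity, this extends to every state of $\Omega^{\otimes n}$. By the weighted form of Hall's theorem, these inequalities imply that the outcome distribution can be coupled with $\mathcal L$ so that the outcome always belongs to $\mathcal L$.

The two parties share $\mathcal L$, whose distribution does not depend on the state. The sender samples the outcome from the coupling, given $\mathcal L$, and transmits its position in $\mathcal L$. This takes at most $2l+\lceil2\Lambda\rceil=O(n^2\lambda^n)$ messages. ∎

## Appendix C: Two comparisons

**Pure states that are not round.** Take a planar convex body with boundary points $\omega_0,\omega_1$ whose tangent lines are distinct and meet at a point $o$. Suppose that near each point the boundary is the graph of $e^{-1/t^2}$ over the tangent line. Both points are exposed. Let $S=\{\omega_0,\omega_1\}$.

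Suppose that a non-negative multi-affine $T$ vanishes at some element of $S^n$. Its restriction to the product of the corresponding tangent lines is a multi-affine polynomial in $t_1,\dots,t_n$ without constant term. If it is non-zero, choose a monomial of least degree $j$ and set all other variables to zero. Give the remaining variables modulus $t$ and signs that make the monomial negative. At the corresponding boundary points, $T=-ct^j+O(e^{-1/t^2})$ with $c>0$. This is negative for small $t$, a contradiction.

The restriction therefore vanishes, and $T(o,\dots,o)=0$. If $T$ perfectly distinguished two elements of $S^n$, the same would hold for $1-T$, which is impossible. Hence $N_n(S)=1$ for all $n$, although $C_1(\underline R,S)>0$.

**Quantum measurements.** Let $\psi_0,\psi_1$ be distinct non-orthogonal pure states with uniform mixture $\bar\rho$, and let $0<\alpha<1$. Put $\tau=\bar\rho^{1/\alpha}/\operatorname{Tr}\bar\rho^{1/\alpha}$. A unitary exchanges the two states and fixes $\tau$, so their Petz–Rényi divergences from $\tau$ both equal
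$$\frac1{\alpha-1}\log\operatorname{Tr}\bar\rho\,\tau^{1-\alpha}=H_{1/\alpha}(\bar\rho).$$
This divergence is additive and does not increase under quantum measurements [19]. In (2), take $Q$ to be the outcome distribution of $\tau^{\otimes n}$. Then $I_\alpha\le nH_{1/\alpha}(\bar\rho)$ for all signals in $\{\psi_0,\psi_1\}^n$ and all quantum measurements. The two non-zero eigenvalues of $\bar\rho$ differ, so $H_{1/\alpha}(\bar\rho)<H(\bar\rho)$.
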